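\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\lead}[1]{\par\smallskip\noindent--- \textit{#1}:}

\begin{document}
\title{\large\bf DICTATORSHIP OR UTILITARIANISM:\\ WHICH ANALYTIC CLASSES OF PREFERENCES\\ CAN BE AGGREGATED?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which decision models allow a planner to respect the Pareto principle without copying one individual. The planner and $n\geq2$ individuals belong to one class of preferences with $k$ parameters. The class is arbitrary, except that it is real analytic and identified, with no critical points and with connected indifference sets. Suppose marginal rates of substitution vary across the class in at least $n$ directions. Then either almost every profile admits only dictators, or an essentially unique rescaling of utilities makes the class linear in at most $k+n$ features, and the Pareto principle is equivalent to utilitarianism on that scale at almost every profile. With two directions of variation and any number of individuals, a continuous strongly Paretian rule exists if and only if $k+1$ features suffice. No independence or separability axiom is assumed. For translation-invariant criteria, which include those of robust control, the scale is exponential or linear, with one coefficient for the whole class. With three or more states, criteria based on entropy balls admit no strongly Paretian rule, whereas those based on Euclidean balls, with a common concern for misspecification, do.

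\noindent\textit{Keywords}: welfare aggregation, utilitarianism, dictatorship, misspecification, representative agent. \textit{JEL codes}: D71, D81.
\end{abstract}

\section{Introduction}

A planner who distrusts her advisors' models still has to evaluate policies. In practice she adopts a decision model with a few parameters, such as a reference distribution, a confidence radius, and a concern for misspecification, and she sets them in light of what she is told. Macroeconomists do the same when they assign such a preference to a representative agent. Can the parameters be chosen so that unanimous rankings are respected, other than by copying one person?

This question has been answered one decision model at a time. Under expected utility with a common belief, the answer is yes and the planner is utilitarian \citep{harsanyi}. When beliefs and tastes both differ, it is typically no \citep{hz,mongin}. \citet{mud} takes up the case of a misspecification-averse planner. He obtains probability dictatorship under three desiderata and restores aggregation when sets of beliefs are Bregman balls. In his most tractable case, welfare is an exponential average. His results suggest that the outcome is decided by the structure of the family from which preferences are drawn. They do not say what that structure is in general, or whether some other robust criterion would do better.

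We answer these questions under the standard Pareto principle for all regular analytic classes at once. A \textit{class} is a real-analytic, identified family of utility functions with $k$ parameters, no critical points, and connected indifference sets. It is $n$-\textit{diverse} if marginal rates of substitution move in at least $n$ directions as the parameters change. The planner belongs to the same class as the individuals. There are three results.
\begin{itemize}
\item \textit{Impossibility} (Theorem \ref{t:main}). In an $n$-diverse class with $n\geq2$ individuals, dictators are the only Paretian planners at almost every profile, unless the class is linear in at most $k+n$ features after a monotone rescaling of each utility function. In that case the rescaling is unique up to affine transformations, and at almost every profile the Paretian planners are exactly the utilitarian ones. The bound $k+n$ is attained, and $(n-1)$-diversity is not enough.
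\item \textit{Possibility} (Theorem \ref{t:rule}). In a $2$-diverse class, for a society of any size $n\geq 2$, a continuous strongly Paretian rule exists if and only if the class is linear in $k+1$ features. The parameters are then just utility weights written in other coordinates.
\item \textit{Robustness} (Theorem \ref{t:robust}). If the criteria in Theorem \ref{t:main} are translation invariant, as variational and maxmin criteria are, the utilitarian scale is exponential or linear, with the same coefficient for every type. The exponential average in \citet{mud} and its linear limit are therefore the only forms that a generic compromise can take.
\end{itemize}

Theorem \ref{t:main} is a converse to Harsanyi's theorem. Harsanyi starts with a linear space of cardinal utilities and deduces utilitarianism. We start with ordinal preferences and deduce the cardinal scale, the linear space, and utilitarianism from the existence of compromises at a set of profiles of positive measure.

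To illustrate, consider a regulator whose two advisors share her tastes and her concern for misspecification. There are at least three states, and each advisor reports a reference model and a radius. If the radius is Euclidean, she can average the models, average the radii, and satisfy the Pareto principle. If it is measured in relative entropy, then at almost every pair of reports the only Paretian choice of a model and a radius is one of the two reports (Proposition \ref{p:entropy}). Both kinds of ball are Bregman balls.

\lead{Related Work} The closest precedent is \citet{jy}. They ask when the average of given cardinal utility functions stays in a one-parameter family, and find that the family must be linear in a transformation of the parameter. They thus fix the cardinal scale and the utilitarian form, which are conclusions here. Preferences that are linear in a vector of weights are a leading example of the intermediate preferences of \citet{grandmont} and are assumed by \citet{cn}. We show when that assumption is necessary.

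\citet{gtv}, \citet{mp}, and \citet{zuber} obtain impossibility or utilitarianism without assuming expected utility. They work at a single profile and use axioms on acts together with differences in individuals' tastes or outcomes. Our argument varies the profile, needs no state space, and applies when tastes are identical. With identical tastes, \citet{cgv}, \citet{nasc}, and \citet{dong} obtain possibility results by letting the planner range over an infinite-dimensional class. \citet{hill} aggregates confidence rankings under a different Pareto condition. \citet{nguyen} proves dictatorship within the class of quantile preferences, which is not analytic and is not covered here.

The proof borrows several ideas. The cross-derivative test for additivity is classical \citep[see][]{leontief}. The bound $k+n$ comes from the argument behind the trisecant lemma \citep[Chapter III]{acgh}. We count dimensions of function spaces by leading monomials, as in \citet{kk} and \citet{bcz}. The passage to global statements is in the spirit of Bertini's theorem and of the continuation of abelian relations in web geometry \citep{pp}. The main new step, Lemma \ref{l:local}, constructs the cardinal scale, without which there is no linear space in which to speak of secants.

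\lead{Organization} Section \ref{s:frame} sets up the framework. Sections \ref{s:one}--\ref{s:three} present the three theorems, Section \ref{s:app} gives applications, and Section \ref{s:conc} discusses scope. The proofs are in the appendices.

\section{Framework}\label{s:frame}

\subsection{Preferences}
Policies form an open connected set $X\subseteq\R^N$, and types form an open connected set $\Theta\subseteq\R^k$. Type $\theta$ ranks policies by a function $V_\theta$, of which only the ordering matters. We write $d$ for the differential in the policy and $\partial_e$ for the derivative in the type in direction $e\in\R^k$.

\begin{definition}\label{d:class}
A \textit{class with $k$ parameters} is a real-analytic function $(\theta,x)\mapsto V_\theta(x)$ on $\Theta\times X$ such that $dV_\theta$ vanishes nowhere, every indifference set of every type is connected, and distinct types have distinct preferences.
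\end{definition}

\begin{definition}\label{d:div}
A pair $(\theta,x)$ is an \textit{$n$-diversity point} if $dV_\theta(x)$ and the $d\partial_eV_\theta(x)$, $e\in\R^k$, span at least $n+1$ dimensions. The class is \textit{$n$-diverse} if every indifference set of every type $\theta$ contains an $x$ such that $(\theta,x)$ is an $n$-diversity point.
\end{definition}

\lead{Interpretation} At an $n$-diversity point, small changes of type move the marginal rates of substitution in $n$ independent directions. Diversity is a property of the class and places no restriction on the profile. Standard robust criteria with an unrestricted reference model on a state space $S$ are $(|S|-1)$-diverse; see Proposition \ref{p:entropy}.

\subsection{Pareto Principle}
There are $n\geq2$ individuals with profile $\bt=(\theta_1,\dots,\theta_n)\in\Theta^n$. The planner has a type $\theta_0\in\Theta$. We abbreviate $V_{\theta_i}$ to $V_i$.

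\begin{definition}
The type $\theta_0$ is \textit{Paretian} at $\bt$ if $V_i(x)\geq V_i(y)$ for all $i\geq1$ implies $V_0(x)\geq V_0(y)$. It is \textit{strongly Paretian} if, in addition, the conclusion is strict whenever one of the premises is. The class is \textit{generically dictatorial for $n$ individuals} if, at Lebesgue-almost every profile, the only Paretian types are $\theta_1,\dots,\theta_n$. A \textit{strongly Paretian rule} is a map $\Theta^n\to\Theta$ that selects a strongly Paretian type at every profile.
\end{definition}

\subsection{Linear Representations}
\begin{definition}
A \textit{linear representation with $m$ features} consists of analytic maps $\Psi:X\to\R^m$ and $T:\Theta\to\R^m$ such that, for every $\theta$, the function
\[
L_\theta(x)=T(\theta)\cdot\Psi(x)
\]
has $dL_\theta$ equal to a strictly positive multiple of $dV_\theta$ at every point. The class is \textit{flat} if it has a linear representation with $k+1$ features.
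\end{definition}
Each $L_\theta$ represents the same preference as $V_\theta$, and always $m\geq k+1$ (Lemma \ref{l:basic}). The features may be nonlinear in $x$. We drop redundant ones, so that $1,\Psi_1,\dots,\Psi_m$ are linearly independent and $T(\Theta)$ spans $\R^m$.

\section{Part I: Aggregation and Impossibility}\label{s:one}

\begin{theorem}[Impossibility]\label{t:main}
Let $n\geq2$, and consider an $n$-diverse class with $k$ parameters. If it is not generically dictatorial for $n$ individuals, then it has a linear representation with at most $k+n$ features. Whenever it has such a representation $L$:
\begin{enumerate}
\item[(i)] in any other linear representation with at most $k+n$ features, the utility of each type $\theta$ is a positive affine transformation of $L_\theta$;
\item[(ii)] at almost every profile, $\theta_0$ is Paretian if and only if
\begin{equation}\label{e:util}
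L_{\theta_0}=\sum_{i=1}^n\beta_iL_{\theta_i}+\gamma\qquad\text{for some }\beta\in\R^n_+,\ \gamma\in\R.
\end{equation}
\end{enumerate}
\end{theorem}

\lead{Interpretation} The Pareto principle alone lets the planner use any increasing function of $V_1,\dots,V_n$, and a different one at each profile. Theorem \ref{t:main} says that this freedom disappears once she has to remain in the class. Each individual has a cardinal utility that does not depend on who else is present, and the planner can only add these utilities up. Linearity is necessary for compromise but not sufficient. By (ii), what remains to be checked is whether $T(\theta_0)$ can lie in the convex cone generated by $T(\theta_1),\dots,T(\theta_n)$.

\begin{ex}[The bound is attained]
Let $k=n$, $X=\R^{2n}$, and, with $\theta=(\theta^1,\dots,\theta^n)\in\R^n$,
\[
V_\theta(x)=x_0+\sum_{j=1}^n\theta^jx_j+\sum_{l=1}^{n-1}(\theta^l)^3x_{n+l}.
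\]
This class is $n$-diverse, and by (i) it needs exactly $k+n$ features. For a probability vector $\mu$, the function $\sum_i\mu_iV_i$ is in the class if $\sum_i\mu_i(\theta_i^l)^3=(\sum_i\mu_i\theta_i^l)^3$ for all $l<n$. Let $\theta_1,\dots,\theta_{n-1}$ be the first unit vectors and let $\theta_n$ be minus their sum. The equations become $\mu_l-\mu_n=(\mu_l-\mu_n)^3$, and equal weights are a nondegenerate solution. By the implicit function theorem, all nearby profiles have a non-dictatorial Paretian type.
\end{ex}

\begin{ex}[$(n-1)$-diversity is not enough]\label{ex:sharp}
Let $n\geq3$ and $X=\{x\in\R^n:\max x-\min x<1\}$. Consider $V_{p,\lambda}(x)=-\lambda\log\E_p[e^{-x/\lambda}]$, with $p$ a full-support probability vector and $\lambda>0$. This class has $k=n$ and is $(n-1)$-diverse. We have $V_i(x)-V_i(y)=\bar q_i\cdot(x-y)$, where $\bar q_i$ is the average gradient on the segment from $y$ to $x$. For large $\lambda_i$, $\bar q_i$ is uniformly close to $p_i$. Take all $\lambda_i$ large, $p_i$ near the $i$th vertex of the simplex, and $p_0$ near its center. Then $\bar q_0$ is in the convex hull of $\bar q_1,\dots,\bar q_n$, so an open set of types is Paretian at an open set of profiles. Under no linear representation can all these types satisfy \eqref{e:util}, because the continuous injection $T/|T|$ cannot map an open subset of $\R^n$ into a sphere of dimension below $n$.
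\end{ex}

\section{Part II: Possibility}\label{s:two}

A rule must also handle profiles with only two distinct types. For rules, two directions of diversity therefore suffice, however large society is.

\begin{theorem}[Possibility]\label{t:rule}
Consider a $2$-diverse class with $k$ parameters and any $n\geq2$.
\begin{enumerate}
\item[(i)] If a strongly Paretian rule exists, the class has a linear representation with at most $k+2$ features.
\item[(ii)] A continuous strongly Paretian rule exists if and only if the class is flat.
\end{enumerate}
\end{theorem}

In a flat class, $T/|T|$ identifies $\Theta$ with an open subset of the sphere. A type is then a direction of utility weights on $k+1$ fixed features, and every nearby direction is also a type.

\begin{ex}[$1$-diversity is not enough]
Let $V_\theta(x)=x_1+e^{\theta x_2}$ with $\theta>0$ and $x_2>0$. The difference $V_\theta(x)-V_\theta(y)$ is constant or strictly monotone in $\theta$, so averaging types is a continuous strongly Paretian rule. The class is not flat. With two features, the cross ratio of four types' marginal rates of substitution would not depend on $x$. Here the rates are $\theta e^{\theta x_2}$, and it does.
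\end{ex}

\section{Part III: Robustness vs. Aggregation}\label{s:three}

We now let $x\in\R^S$ list the utilities that a policy yields in a finite set $S$ of states. Let $\Delta$ be the simplex on $S$.

\begin{definition}
A class is \textit{translation invariant} if $X+\R\one=X$, the closure of $X$ contains $0$, and each $V_\theta$ is the restriction of a nondecreasing function on $\R^S$ with $V_\theta(0)=0$ and $V_\theta(x+c\one)=V_\theta(x)+c$.
\end{definition}

Variational criteria \citep{mmr} have these properties, including the maxmin criterion and the misspecification-averse criteria of \citet{chmm}. Allowing $X\neq\R^S$ accommodates criteria with a kink at constant acts. The gradient $\nabla V_\theta(x)$ is a probability vector, the \textit{local belief} at $x$. The class is $n$-diverse exactly when each type has some $x$ at which $\theta\mapsto\nabla V_\theta(x)$ has rank at least $n$. Define
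\[
\phi_\kappa(t)=\frac{1-e^{-\kappa t}}{\kappa}\quad(\kappa\neq0),\qquad\phi_0(t)=t.
\]

\begin{theorem}[Robustness]\label{t:robust}
Let $n\geq2$. Suppose an $n$-diverse translation-invariant class has a linear representation $L$ with at most $k+n$ features, as it does unless it is generically dictatorial. Then there is one $\kappa\in\R$ such that every $L_\theta$ is a positive affine transformation of $\phi_\kappa\circ V_\theta$. At almost every profile, $\theta_0$ is Paretian if and only if
\begin{equation}\label{e:exp}
V_0=\phi_\kappa^{-1}\Big(\sum_{i=1}^n\mu_i\,\phi_\kappa(V_i)\Big)\qquad\text{for some probability vector }\mu.
\end{equation}
If $X$ is a cone and all criteria are positively homogeneous, then $\kappa=0$.
\end{theorem}

\lead{Interpretation} Suppose the $V_i$ are multiplier criteria \citep{hs} with a common parameter $\lambda$. With $\kappa=1/\lambda$, eq.~\eqref{e:exp} is the multiplier welfare criterion of \citet[Corollary 2]{mud}. With $\kappa=0$, it is the average robust-control criterion of \citet{lanzani}. Theorem \ref{t:robust} shows that this one-parameter family of averages is exhaustive, whatever criteria are being averaged. For maxmin criteria on a dense cone $X$, it says that the planner's set of priors is a Minkowski average $\sum_i\mu_iP_i$ of the individual sets.

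The theorem also determines the planner's belief. Differentiating \eqref{e:exp} gives
\[
\nabla V_0(x)=\sum_{i=1}^n\frac{\mu_ie^{-\kappa V_i(x)}}{\sum_j\mu_je^{-\kappa V_j(x)}}\,\nabla V_i(x).
\]
Thus the weights on individual beliefs depend on the policy, as they do in \citet[Theorem 2]{mud}, and a single coefficient governs the dependence. When $\kappa>0$, weight moves toward those who value the policy least.

When a type is only a reference model, the theorems single out one decision model.

\begin{corollary}\label{c:mult}
Consider a $2$-diverse translation-invariant class indexed by $p\in\operatorname{int}\Delta$, and suppose $V_p(x)\to x_s$ as $p$ tends to the point mass on $s$, for all $x$ and $s$. A continuous strongly Paretian rule exists if and only if $V_p(x)=\phi_\kappa^{-1}(\E_{q(p)}[\phi_\kappa(x)])$ for some $\kappa\in\R$ and some map $q:\operatorname{int}\Delta\to\Delta$.
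\end{corollary}

For $\kappa>0$ these are multiplier preferences. \citet{strz} characterizes them among variational preferences by the sure-thing principle. In Corollary \ref{c:mult}, aggregation takes the place of that axiom.

\section{Applications}\label{s:app}

\subsection{Confidence Balls}
Let $R$ denote relative entropy. For a compact set $Q\subseteq\Delta$ of structured models and $\lambda\in(0,\infty]$, the entropic criterion is
\begin{equation}\label{e:ent}
\min_{r\in\Delta}\Big\{\E_r[x]+\lambda\min_{q\in Q}R(r\|q)\Big\}=\phi_{1/\lambda}^{-1}\Big(\min_{q\in Q}\E_q[\phi_{1/\lambda}(x)]\Big).
\end{equation}
For $p\in\operatorname{int}\Delta$, the choice $Q=\{p\}$ gives the \textit{multiplier criterion}. The choice $Q=\{q:R(p\|q)\leq\eta\}$, with $\eta>0$, gives the \textit{entropy-ball criterion}. These balls are the leading example of regular beliefs in \citet{mud}.

\begin{proposition}\label{p:entropy}
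Let $|S|\geq3$.
\begin{enumerate}
\item[(i)] On the nonconstant acts, the entropy-ball criteria form an $(|S|-1)$-diverse translation-invariant class. Here $p$ is free, and each of $\eta$ and $\lambda$ is either free in $(0,\infty)$ or fixed. The same holds for the multiplier criteria with $p$ and $\lambda<\infty$ free.
\item[(ii)] Let $n\geq2$, and consider any $n$-diverse translation-invariant class whose domain includes all nonconstant acts. Suppose it contains either the entropy-ball criteria for all $p$ at some $(\eta,\lambda)$, or multiplier criteria with infinitely many values of $\lambda$. Then it is generically dictatorial for $n$ individuals, and it has no strongly Paretian rule for any society of two or more individuals.
\end{enumerate}
\end{proposition}

Part (ii) shows that the obstacle cannot be removed by enlarging the class with finitely many further parameters, as long as its hypotheses are preserved. The obstacle is not robustness itself, as the next example shows.

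\begin{ex}[Euclidean balls]
Fix $\lambda$, and let $Q$ be the Euclidean ball with center $p$ and radius $\eta>0$, contained in $\operatorname{int}\Delta$. Put $y=\phi_{1/\lambda}(x)$, and let $\bar y$ be its unweighted mean. By \eqref{e:ent},
\[
\phi_{1/\lambda}\big(V_{p,\eta}(x)\big)=\E_p[y]-\eta\,\|y-\bar y\one\|.
\]
On nonconstant acts this class has $|S|$ parameters and $|S|+1$ features, so it is flat. Averaging centers and radii is an anonymous, continuous, strongly Paretian rule.
\end{ex}

\subsection{Representative Agents}
\citet{kirman} objects that nothing guarantees that a group behaves like one of its possible members. Consider a common consumption plan $c\in\R^S_{++}$, where $S$ lists date-event pairs. Suppose preferences are continuous, increasing, and homothetic, and let $C_\theta(c)$ be the constant consumption level that type $\theta$ finds equivalent to $c$. Then $V_\theta(x)=\log C_\theta(e^x)$ is translation invariant. If these functions form an $n$-diverse class, Theorems \ref{t:main} and \ref{t:robust} apply. At almost every profile, a Paretian representative agent either copies someone or satisfies
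\[
C_0=\Big(\sum_i\mu_iC_i^{-\kappa}\Big)^{-1/\kappa},
\]
read as a geometric mean when $\kappa=0$, with one exponent for the whole class.

Additive utility with constant relative risk aversion $1+1/\lambda$ corresponds to the multiplier criterion with parameter $\lambda$. By Proposition \ref{p:entropy}, no $2$-diverse homothetic class that nests such utilities for an interval of values of $\lambda$ has a strongly Paretian rule. This holds however the class treats the timing of risk, ambiguity, or misspecification.

\section{Discussion and Conclusion}\label{s:conc}

\subsection{Connections to the Literature}
The possibility results in \citet{mud} use the unambiguous Pareto principles of \citet{dght}, which constrain only unambiguous rankings. We impose the Pareto principle on the complete preferences and place the planner in the individuals' class. Proposition \ref{p:entropy} therefore does not contradict those results. It shows that, for entropy balls, one of these two requirements has to be given up.

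\subsection{Conclusion}
Within regular, sufficiently diverse analytic classes, dictatorship is the generic outcome unless the class has a hidden linear structure, and that structure makes generic aggregation utilitarian. The restrictions matter. Theorem \ref{t:main} ignores a null set of profiles and requires as many directions of diversity as there are individuals. Analyticity is used to pass from an open set of profiles to the whole class, since a merely smooth class could be linear for some types and not for others. We do not treat infinite-dimensional classes, or planners drawn from a different class than the individuals.

\section*{Appendix A: Analytic Preliminaries}

A property holds \textit{generically} on a connected analytic manifold if it holds outside the zero set of a nonzero analytic function. Such a zero set is closed, nowhere dense, and null. In an $n$-diverse class, generic pairs $(\theta,x)$ are $n$-diversity points. The symbol $\equiv$ denotes an identity in $x$, which it suffices to check on an open subset of $X$. We use four standard facts.

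\begin{enumerate}
\item[(A1)] Let $g_0,\dots,g_n$ be analytic in $x$ and in a parameter $z$. If $dg_1,\dots,dg_n$ are independent at a point and $dg_0\wedge\dots\wedge dg_n\equiv0$ for all $z$, then near that point $g_0=\Phi(z,g_1,\dots,g_n)$ with $\Phi$ analytic. This also holds for holomorphic functions.
\item[(A2)] Consider a linear map from $\R^m$ to analytic differential forms on $X$ that depends analytically on a parameter in a connected open set. Its kernel is the kernel of an analytic matrix, namely its Gram matrix in $L^2$ of a small ball. The kernel therefore has minimal dimension generically. Near any parameter where the dimension is minimal, Cramer's rule gives a basis consisting of analytic sections of the kernel that are defined for all parameters.
\item[(A3)] The zero set of a real-analytic function is a countable union of connected analytic submanifolds \citep[see][]{bm}.
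\item[(A4)] (Freiman's lemma.) A finite subset $G$ of a real vector space whose affine hull has dimension $r$ satisfies $|G+G|\geq(r+1)|G|-r(r+1)/2$ \citep[Lemma 5.13]{tv}.
\end{enumerate}

\begin{lemma}\label{l:basic}
In any class, the following hold.
\begin{enumerate}
\item[(a)] $V_\theta^{-1}(J)$ is connected for every open interval $J\subseteq V_\theta(X)$.
\item[(b)] If $g$ is analytic on $X$ and $dg\wedge dV_\theta\equiv0$, then $g=h\circ V_\theta$ with $h$ analytic.
\item[(c)] Let $1,\Psi_1,\dots,\Psi_m$ be linearly independent analytic functions on $X$. Let $t:\Theta\to\R^m$ be analytic and not identically zero, with $d(t(\theta)\cdot\Psi)\wedge dV_\theta\equiv0$ for all $\theta$. Then generically $t(\theta)$ and the $\partial_et(\theta)$ span $k+1$ dimensions.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) hold because $V_\theta$ is a submersion with connected fibers. If (c) fails, the constant rank theorem gives a nonconstant curve of types along which $t$ spans a fixed line. For $\theta,\theta'$ on this curve, $dV_\theta$ and $dV_{\theta'}$ are proportional to the same form, which is nonzero on a dense set. By (b), $V_{\theta'}=h\circ V_\theta$. Here $h'$ vanishes nowhere, and it is positive if $\theta'$ is close to $\theta$. Two distinct types then have the same preference, contrary to Definition \ref{d:class}.
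\end{proof}

\begin{lemma}\label{l:val}
Let $W$ be a finite-dimensional space of analytic germs at a point of a manifold, with $1\in W$ and $\dim W\geq2$. There is $w\in W$ such that:
\begin{enumerate}
\item[(a)] $w^2\notin W$;
\item[(b)] if $\dim W\geq3$, every analytic germ $M$ with $MW\subseteq W+\R w^2$ is constant.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] if the differentials of elements of $W$ span at least $n$ dimensions at the point, the products of two elements of $W$ span at least $\dim W+n(n+1)/2$ dimensions.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix coordinates centered at the point. Order monomials by degree and then lexicographically. For a nonzero germ $g$, let $\nu(g)$ be the exponent vector of its lowest monomial. Then $\nu(gg')=\nu(g)+\nu(g')$, and the order is compatible with addition. By Gaussian elimination, $\nu$ takes exactly as many values on a finite-dimensional space as its dimension.

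Let the values on $W$ be $0=\nu_0<\nu_1<\dots<\nu_s$, and choose $w$ with $\nu(w)=\nu_s$. Since $2\nu_s>\nu_s$, (a) holds, and the values on $W+\R w^2$ are $\nu_0,\dots,\nu_s,2\nu_s$.

For (b), suppose $M$ is not constant. Subtracting a constant, assume $\nu(M)>0$. Then $\nu(M)+\nu_s$ is a value above $\nu_s$, so $\nu(M)=\nu_s$. As $s\geq2$, the value $\nu(M)+\nu_1$ lies strictly between $\nu_s$ and $2\nu_s$, which is impossible.

For (c), the set $G=\{\nu_0,\dots,\nu_s\}$ contains $0$ and at least $n$ unit vectors, so its affine dimension $r$ is at least $n$. The products take all values in $G+G$. By (A4) and $|G|\geq r+1$, we have $|G+G|\geq|G|+r(r+1)/2$.
\end{proof}

\section*{Appendix B: Sketch of Theorem \ref{t:main}}

The Pareto principle makes $V_0$ locally a function $\Phi$ of $V_1,\dots,V_n$. If compromise is possible on a set of profiles of positive measure, Sard's theorem lets us choose the planner's type analytically. We can arrange that it responds invertibly to each individual's type (Lemma \ref{l:nondeg}).

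Differentiating in two individuals' types shows that the complementarity $\Phi_{ij}/(\Phi_i\Phi_j)$ can be read off from the way the planner's criterion depends on her own type. Diversity implies that it is determined by her type and utility level alone. It can then be removed by rescaling her utility, and by symmetry the same is true for everyone else. This makes the relation linear and confines the rescaled utilities to a space of dimension at most $k+n$ (Lemma \ref{l:local}). Lemmas \ref{l:extx} and \ref{l:exttheta} extend the representation to all policies and all types, and Lemma \ref{l:unique} shows that it is unique.

\section*{Appendix C: Proofs for the Main Text}

In Lemmas \ref{l:nondeg}--\ref{l:unique}, $n\geq2$ is any integer for which the class is $n$-diverse. We write $w^i_e$ for $\partial_eV_\theta$ at $\theta=\theta_i$.

A \textit{compromise map} is an analytic map $A:O\to\Theta$, with $O\subseteq\Theta^n$ open and connected, such that for $\theta_0=A(\bt)$
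\[
dV_0\wedge dV_1\wedge\dots\wedge dV_n=0\quad\text{on }O\times X,
\]
while none of the products that omit one factor vanishes identically on $O\times X$. It is \textit{nondegenerate} if each $k\times k$ matrix $A_i=\partial A/\partial\theta_i$ is invertible on $O$.

Near a point where all the $n$-fold products are nonzero, (A1) gives $V_0=\Phi(\bt,V_1,\dots,V_n)$. Subscripts on $\Phi$ denote derivatives in its last $n$ arguments, and each $\Phi_i$ is nonzero. Differentiating in $\theta_i$ gives
\begin{equation}\label{e:first}
w^0_{A_ie}=\Phi_i\,w^i_e+\big(\text{a function of }\bt,V_1,\dots,V_n\big).
\end{equation}

\subsection*{Local Linearity}

\begin{lemma}\label{l:nondeg}
Let $A$ be a compromise map. For generic $\bt^*\in O$, there is a nondegenerate compromise map $\tilde A$ near $\bt^*$ with $\tilde A(\bt^*)=A(\bt^*)$.
\end{lemma}
\begin{proof}
For any $n$ types define
\[
K(\vartheta_1,\dots,\vartheta_n)=\{e\in\R^k:d\partial_eV_{\vartheta_1}\wedge dV_{\vartheta_1}\wedge\dots\wedge dV_{\vartheta_n}\equiv0\},
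\]
and let $\delta$ be its minimal dimension over $\Theta^n$. Take $\bt^*$ such that $\dim K=\delta$ for every ordering of its entries and all the $n$-fold products are nonzero at some $x^*$. These conditions are generic. Near $x^*$, the $n$-fold products are nonvanishing multiples of $\Omega=dV_1\wedge\dots\wedge dV_n$.

At $\bt^*$, set $K_i=\{e:dw^i_e\wedge\Omega\equiv0\}$ for $i=0,\dots,n$. Then $\dim K_i=\delta$ for $i\geq1$, and $K_0=K(\theta_0^*,\theta_2^*,\dots,\theta_n^*)$ has dimension at least $\delta$. By \eqref{e:first}, $A_ie\in K_0$ if and only if $e\in K_i$. So $A_i$ induces an injection $\R^k/K_i\to\R^k/K_0$. It follows that $\dim K_0=\delta$ and that this injection is an isomorphism. Choose linear maps $S_i:\R^k\to K_0$ such that $A_i+S_i$ maps $K_i$ onto $K_0$. Each $A_i+S_i$ is then invertible.

By (A2), $K$ has an analytic basis $\chi_1,\dots,\chi_\delta$ near $(\theta_0^*,\theta_2^*,\dots,\theta_n^*)$. For $\bt$ near $\bt^*$ and small $s\in\R^\delta$, solve
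\[
\dot\vartheta=\sum_ls_l\,\chi_l(\vartheta,\theta_2,\dots,\theta_n),\qquad\vartheta(0)=A(\bt).
\]
By (A1), near $x^*$ each $\partial_{\chi_l}V_\vartheta$ is an analytic function of the types and of $V_\vartheta,V_2,\dots,V_n$. Thus $V_{\vartheta(t)}(x)$ solves an ordinary differential equation in $t$ whose coefficients and initial value depend on $x$ only through $V_1(x),\dots,V_n(x)$. By uniqueness of solutions, $dV_{\vartheta(1)}\wedge\Omega\equiv0$.

Set $\tilde A(\bt)=\vartheta(1)$, where $s$ is the vector of coordinates of $\sum_iS_i(\theta_i-\theta_i^*)$ in the basis $(\chi_l)$ of $K_0$. Then $\tilde A(\bt^*)=A(\bt^*)$, and the partial derivatives of $\tilde A$ at $\bt^*$ are $A_i+S_i$.
\end{proof}

\begin{lemma}\label{l:local}
Let $A$ be a nondegenerate compromise map. Near some point $(\bt^*,x^*)\in O\times X$, there are analytic functions $h_i(\theta,a)$, $i=0,\dots,n$, with $\partial h_i/\partial a>0$, such that $L^i_\theta=h_i(\theta,V_\theta)$ satisfy
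\begin{equation}\label{e:loclin}
L^0_{A(\bt)}=\sum_{i=1}^n\beta_i(\bt)L^i_{\theta_i}+\gamma(\bt),
\end{equation}
where the coefficients are analytic and each $\beta_i$ is nonzero. The functions $L^i_\theta$, for $i=0,\dots,n$ and $\theta$ near $\theta_i^*$, together span at most $k+n$ dimensions modulo constants.
\end{lemma}
\begin{proof}
Choose $(\bt^*,x^*)$ so that all the $n$-fold products are nonzero and each $(\theta_i^*,x^*)$, $i=0,\dots,n$, is an $n$-diversity point. This is possible because $A$ is a submersion. We work near this point throughout.

Put $\xi_i=(\theta_i,a_i)$, where $a_i=V_i(x)$. The tuples $\xi=(\xi_0,\dots,\xi_n)$ form a manifold on which any $n$ of the $\xi_i$ are coordinates, since $A_i$ is invertible and $\Phi_i\neq0$. Solving $\theta_0=A(\bt)$ for $\theta_i$ gives another nondegenerate compromise map, so the $n+1$ agents play symmetric roles. Each $\xi$ determines a local fiber
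\[
C(\xi)=\{x:V_i(x)=a_i\text{ for all }i\}.
\]
It is a connected analytic manifold of codimension $n$ that depends analytically on $\xi$.

\smallskip\textit{Step 1: a common space of functions.} On $C(\xi)$, both $\Phi_i$ and the last term of \eqref{e:first} are constant. Hence
\[
W(\xi)=\spn\{1,\ w^i_e|_{C(\xi)}:e\in\R^k\}
\]
is the same for $i=0,\dots,n$. Diversity gives $\dim W\geq2$. Moving the base point to where $\dim W$ is maximal, we may assume that it is constant.

Write $w_u=w^0_u$ and $H(u,v)=\partial_u\partial_vV_\theta$ at $\theta=\theta_0$. Differentiate \eqref{e:first} in $\theta_j$, $j\neq i$, in direction $f$, and restrict to $C$. All terms lie in $W$ except $H(A_ie,A_jf)$ on the left and $\Phi_{ij}w^i_ew^j_f$ on the right. Substituting from \eqref{e:first} and using the invertibility of $A_i$ and $A_j$, we get
\begin{equation}\label{e:second}
H(u,v)-\rho\,w_uw_v\in W\quad\text{on }C\text{, for all }u,v\in\R^k,\qquad\text{where }\rho=\frac{\Phi_{ij}}{\Phi_i\Phi_j}.
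\end{equation}
By Lemma \ref{l:val}(a), at most one number $\rho$ has this property. So $\rho=\rho(\xi)$ is the same for all pairs $i\neq j$.

\smallskip\textit{Step 2: $\rho$ depends only on $\xi_0$.} Use $\xi_0,\dots,\xi_{n-1}$ as coordinates. We show that $\rho$ does not depend on $\xi_1$; the argument for $\xi_2,\dots,\xi_{n-1}$ is the same. Freeze all coordinates but $\xi_1$. Then $H(u,v)$ and $w_u$ are fixed functions on the fixed manifold
\[
\Sigma=\{x:V_j(x)=a_j\text{ for }j=0\text{ and for }2\leq j\leq n-1\},
\]
and $C$ is the moving hypersurface $\{V_1=a_1\}$ in $\Sigma$.

\textit{Case 1: $\dim W\geq3$.} Fix a value of $\xi_1$ and a point of its fiber. Choose $u$ so that $w_u$ differs by a constant from the element $w$ of Lemma \ref{l:val}. By \eqref{e:second} and the constancy of $\dim W$, there are analytic $b(\xi_1)\in\R^k$ and $c(\xi_1)\in\R$ such that $H(u,u)-\rho w_u^2-w_b-c$ vanishes on $C$ for all nearby $\xi_1$. Therefore, on $\Sigma$,
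\[
H(u,u)-\rho\,w_u^2-w_b-c=M\cdot(V_1-a_1)
\]
with $M$ analytic in $(\xi_1,x)$. Differentiate in $\xi_1$ in a direction $(e,\varepsilon)$, denoted by a dot, and restrict to $C$:
\begin{equation}\label{e:vary}
-\dot\rho\,w_u^2-w_{\dot b}-\dot c=M\cdot(w^1_e-\varepsilon).
\end{equation}
As $(e,\varepsilon)$ varies, $w^1_e-\varepsilon$ runs through all of $W$. Hence $MW\subseteq W+\R w^2$, and $M$ is constant on $C$ by Lemma \ref{l:val}(b). Now \eqref{e:vary} gives $\dot\rho\,w^2\in W$, so $\dot\rho=0$.

\textit{Case 2: $\dim W=2$.} Since $\Sigma$ has codimension $n-1$, diversity provides $u,v$ such that $y_1=w_u$ and $y_2=w_v$ have independent differentials on $\Sigma$ at a given point. We may assume $dy_1\neq0$ on $C$ there. Then $W=\spn\{1,y_1\}$, so each nearby $C$ is locally a hypersurface $\{y_2=\tau y_1+c\}$ of $\Sigma$, with $\tau$ and $c$ depending on $\xi_1$.

Take a surface $\Pi\subseteq\Sigma$ through the point on which $(y_1,y_2)$ are coordinates, and let $D_1,D_2$ be the partial derivatives on $\Pi$. Each nearby $C$ meets $\Pi$ in a line segment, on which the elements of $W$ are affine. Differentiating \eqref{e:second} twice along the segment gives
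\begin{equation}\label{e:slope}
(D_1+\tau D_2)^2H(u,u)=2\rho,\qquad(D_1+\tau D_2)^2H(v,v)=2\rho\tau^2.
\end{equation}
Fix $z\in\Pi$, and vary $\theta_1$ with $a_1=V_1(z)$. The slope $\tau=-D_1V_1/D_2V_1$ at $z$ has derivative $-(D_1+\tau D_2)w^1_e/D_2V_1$ in direction $e$. This is nonzero for some $e$, because some $w^1_e$ is a nonconstant affine function on the segment. So $\tau$ ranges over an interval.

The left sides of \eqref{e:slope} are polynomials in $\tau$ of degree at most two, and the second is $\tau^2$ times the first. The first is therefore constant in $\tau$. Comparing coefficients gives, at every $z$,
\[
D_1D_2H(u,u)=D_1D_2H(v,v)=0,\qquad D_1^2H(u,u)=D_2^2H(v,v)=2\rho.
\]
The function $D_1^2H(u,u)=D_2^2H(v,v)$ is annihilated by both $D_2$ and $D_1$, so it is constant on $\Pi$. Thus $\rho$ does not depend on $\xi_1$.

\smallskip\textit{Step 3: the relation is linear.} By Step 2, $\rho=\rho(\theta_0,a_0)$. Choose an analytic $h_0(\theta,a)$ with $h_0'>0$ and $h_0''=-\rho h_0'$, where primes are derivatives in $a$. For $i\neq j$,
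\[
\frac{\partial^2}{\partial a_i\partial a_j}h_0(\theta_0,\Phi)=h_0''\Phi_i\Phi_j+h_0'\Phi_{ij}=0.
\]
So $h_0(\theta_0,a_0)$ is additively separable in $a_1,\dots,a_n$. By symmetry, for each $i$ there is an $h_i$ such that $b_i=h_i(\theta_i,a_i)$ is additively separable in the other $n$ utility levels.

Fix $\bt$ and write $b_0=\sum_ig_i(b_i)$, where $g_i'\neq0$. Then $b_i=g_i^{-1}(b_0-\sum_{j\neq i}g_j(b_j))$. Its mixed derivative in $b_0$ and $b_j$ is $-(g_i^{-1})''g_j'$, and it must vanish. Hence every $g_i$ is affine, which is \eqref{e:loclin}.

\smallskip\textit{Step 4: the dimension bound.} Work modulo constants, and write $L^i$ for $L^i_{\theta_i}$. Differentiating \eqref{e:loclin} in $\theta_i$ gives
\[
\partial_{A_ie}L^0=\beta_i\,\partial_eL^i+\sum_{j=1}^nc_jL^j,
\]
with coefficients $c_j$ analytic in $\bt$. Consequently
\[
E(\bt)=\spn\{L^1,\dots,L^n\}+\spn\{\partial_eL^i:e\in\R^k\}
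\]
is the same for $i=0,\dots,n$, and its dimension is at most $k+n$.

Freeze $\theta_2,\dots,\theta_n$ at their base values, and let $F$ be the span of $L^2,\dots,L^n$ and the $\partial_eL^2$. Subtract the formula for $i=2$ and direction $A_2^{-1}A_1e$ from the formula for $i=1$ and direction $e$. This gives $\partial_eL^1=c(\theta_1,e)L^1$ modulo $F$, with $c$ analytic. Integrating along segments, we find
\[
L^1_{\theta_1}\in\R L^1_{\theta_1^*}+F=E(\bt^*)
\]
for all nearby $\theta_1$. The same argument applies to each $i\geq1$. It then applies to $i=0$ by \eqref{e:loclin}, since $A$ is an open map.
\end{proof}

\subsection*{From Local to Global}

\begin{lemma}\label{l:extx}
Let $h$ be analytic near $(\theta^*,V_{\theta^*}(x^*))$. Suppose the functions $\ell_\theta=h(\theta,V_\theta)$, for $\theta$ in a ball around $\theta^*$, span a finite-dimensional space $F$ of functions near $x^*$. Then every element of $F$ extends analytically to $X$.
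\end{lemma}
\begin{proof}
By analyticity, $F$ is spanned by the $\ell_\theta$ with $\theta$ in any nonempty open subset of the ball. It is also spanned by the derivatives of $\ell_\theta$ in $\theta$, of all orders including zero, at $\theta^*$. Write $X_J=V_{\theta^*}^{-1}(J)$.

We first make an observation. Suppose $F$ extends to a connected open set containing $x^*$ and a point $\bar x$, and let $c=V_{\theta^*}(\bar x)$. Then the germs of $F$ at $\bar x$ extend to $X_{(c-\varepsilon,c+\varepsilon)}$ for some $\varepsilon>0$. Indeed, $d\ell_\theta\wedge dV_\theta=0$ persists under continuation, so $\ell_\theta=\bar h(\theta,V_\theta)$ near $(\theta^*,\bar x)$ by (A1). The $\theta$-derivatives of $\bar h(\theta,V_\theta(x))$ at $\theta^*$ are defined and analytic whenever $V_{\theta^*}(x)$ is close to $c$, and they span $F$.

Taking $\bar x=x^*$ shows that $F$ extends to $X_J$ for some open interval $J\subseteq V_{\theta^*}(X)$ around $V_{\theta^*}(x^*)$. Such extensions are compatible by Lemma \ref{l:basic}(a), so there is a largest such $J$. Suppose its upper endpoint $c$ belongs to $V_{\theta^*}(X)$. By diversity, there is $\bar x$ with $V_{\theta^*}(\bar x)=c$ at which $dV_\theta$ and $dV_{\theta^*}$ are independent for generic $\theta$.

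For such a $\theta$ in the ball, take a small coordinate box around $\bar x$ whose first two coordinates are $V_\theta$ and $V_{\theta^*}$. On the half of the box where $V_{\theta^*}<c$, the function $\ell_\theta$ depends only on the first coordinate. It therefore extends to the whole box. Finitely many such $\ell_\theta$ span $F$, so $F$ extends to a neighborhood of $\bar x$.

By the observation, these germs extend to $X_{(c-\varepsilon,c+\varepsilon)}$. The new extension agrees with the old one on the connected set $X_{(c-\varepsilon,c)}$. This contradicts the maximality of $J$. The lower endpoint is treated in the same way, so $X_J=X$.
\end{proof}

\begin{lemma}\label{l:exttheta}
Let $E$ be a space of analytic functions on $X$, taken modulo constants, of dimension $m\leq k+n$. Let $\mathcal K(\theta)=\{g\in E:dg\wedge dV_\theta\equiv0\}$. If $\mathcal K(\theta)\neq0$ on a nonempty open set, then the class has a linear representation with all $L_\theta\in E$, and $\mathcal K(\theta)=\R L_\theta$ generically.
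\end{lemma}
\begin{proof}
Let $\Psi_1,\dots,\Psi_m$ be a basis of $E$. By (A2), $\mathcal K$ has an analytic section $\ell_\theta=t(\theta)\cdot\Psi$ on $\Theta$ that is not identically zero. Consider any such section and any $\bar\theta\in\Theta$. Extend $t$ holomorphically near $\bar\theta$, and divide its coordinates by their greatest common divisor in the ring of holomorphic germs. Call the result $\tilde t$, and put $\tilde\ell_\theta=\tilde t(\theta)\cdot\Psi$. Near $\bar\theta$, the zero set of $\tilde t$ contains no complex hypersurface.

\smallskip\textit{Claim: $d\tilde\ell_{\bar\theta}$ vanishes nowhere on $X$.} By Lemma \ref{l:basic}(b), applied to real and imaginary parts, $\tilde\ell_{\bar\theta}$ is a function of $V_{\bar\theta}$. If its differential vanished somewhere, it would vanish on a whole indifference set, and hence at some $\bar x$ such that $(\bar\theta,\bar x)$ is an $n$-diversity point. Work in a complex neighborhood of $(\bar\theta,\bar x)$ on which the diversity condition holds. By (A1), $\tilde\ell_\theta=h(\theta,V_\theta)$ with $h$ holomorphic. The derivative $h'=\partial h/\partial a$ vanishes at $(\bar\theta,V_{\bar\theta}(\bar x))$ but not identically. Its zero set is thus a nonempty complex hypersurface $Y$.

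Consider a smooth open piece of $Y$. It cannot be everywhere tangent to $\partial/\partial a$. Otherwise $h(\theta,\cdot)$ would be constant, and so $\tilde t(\theta)=0$, for all $\theta$ in a hypersurface. Hence part of $Y$ is a graph $a=c(\theta)$ over an open set of complex types, and near this graph
\[
h(\theta,a)=h(\theta,c(\theta))+(a-c(\theta))^jG(\theta,a),\qquad j\geq2,\quad G\neq0.
\]
By Lemma \ref{l:basic}(c), we can choose $\theta$ in this open set such that $\tilde t(\theta)$ and its first derivatives span $k+1$ dimensions. Let $\Sigma=\{x:V_\theta(x)=c(\theta)\}$ near $\bar x$.

Because $j\geq2$, the functions $\tilde\ell_\theta$ and $\partial_e\tilde\ell_\theta$ are constant on $\Sigma$. The restrictions of $E\otimes\mathbb C$ to $\Sigma$ therefore span at most $m-(k+1)\leq n-1$ dimensions modulo constants. But $\partial_e^j\tilde\ell_\theta\in E\otimes\mathbb C$, and on $\Sigma$
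\[
\partial_e^j\tilde\ell_\theta=\text{constant}+j!\,G(\theta,c(\theta))\,\big(\partial_eV_\theta-\partial_ec\big)^j.
\]
By diversity, there are $n$ directions $e$ for which the $\partial_eV_\theta$ have independent differentials on $\Sigma$. The corresponding $n$ functions in the display are linearly independent modulo constants. This contradiction proves the claim.

\smallskip
Fix $x_0\in X$. For a section $\ell$, define $\alpha$ by $d\ell_\theta(x_0)=\alpha(\theta)\,dV_\theta(x_0)$. By the claim, $\alpha$ is not identically zero unless $\ell$ is. If two sections $\ell,\ell'$ were generically independent, then $\alpha'\ell-\alpha\ell'$ would violate this. So $\mathcal K(\theta)$ is generically a line.

Set $L_\theta=\ell_\theta/\alpha(\theta)$. Near any $\bar\theta$ this equals $\tilde\ell_\theta/\tilde\alpha(\theta)$, where $\tilde\alpha$ is defined from $\tilde\ell$ in the same way, and $\tilde\alpha(\bar\theta)\neq0$ by the claim. So $L$ extends to a real-analytic map on $\Theta$, and $dL_\theta$ vanishes nowhere. The ratio of $dL_\theta$ to $dV_\theta$ is $1$ at $x_0$, so it is positive on the connected set $X$.
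\end{proof}

\begin{lemma}\label{l:unique}
If $L$ and $L'$ are linear representations with at most $k+n$ features each, then every $L'_\theta$ is a positive affine transformation of $L_\theta$.
\end{lemma}
\begin{proof}
Locally $L'_\theta=g(\theta,L_\theta)$ with $g$ analytic. By analytic continuation, it suffices to show that the second derivative $g''$ in the last argument vanishes identically. Suppose it does not. Choose an $n$-diversity point $(\theta,x)$ at which $g''\neq0$ and the conclusion of Lemma \ref{l:basic}(c) holds for both representations. Let $\Sigma$ be the germ at $x$ of the indifference set of $\theta$, and let
\[
W=\spn\{1,\ \partial_eV_\theta|_\Sigma:e\in\R^k\}.
\]
The space $W$ is unchanged if $V$ is replaced by $L$ or by $L'$.

Let $E$ and $E'$ be the spans of the two sets of features. In $E$, the span of $L_\theta$ and the $\partial_eL_\theta$ has codimension at most $n-1$, and it restricts into $W$. The same holds for $E'$. So $W+E|_\Sigma+E'|_\Sigma$ has dimension at most $\dim W+2n-2$. On $\Sigma$,
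\[
\partial_e\partial_fL'_\theta-g'\,\partial_e\partial_fL_\theta-g''\,\partial_eL_\theta\,\partial_fL_\theta\in W,
\]
and $g'$ and $g''$ are constants. That space therefore contains all products of two elements of $W$. Lemma \ref{l:val}(c) gives $n(n+1)/2\leq2n-2$, or $n^2-3n+4\leq0$, which is impossible.
\end{proof}

\subsection*{Proof of Theorem \ref{t:main}}
Part (i) is Lemma \ref{l:unique}. For each $I\subseteq\{1,\dots,n\}$ with $|I|\geq2$, let
\[
Z_I=\Big\{(\theta_0,\bt_I)\in\Theta\times\Theta^I:dV_0\wedge\bigwedge_{i\in I}dV_i\equiv0\Big\}.
\]
This is the zero set of an analytic function, namely the squared $L^2$ norm of the product on a small ball. By (A3), it is a countable union of analytic submanifolds. Discard the profiles for which some $\bt_I$ is a critical value of the projection of one of these submanifolds to $\Theta^I$. By Sard's theorem they form a null set. Also discard the profiles with $dV_1\wedge\dots\wedge dV_n\equiv0$. These form a null set too, because at a diversity point $(\theta,x)$ the covectors $dV_\vartheta(x)$, $\vartheta\in\Theta$, span more than $n$ dimensions.

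Let $\theta_0$ be Paretian at a remaining profile. Then $V_0$ is constant on the fibers of $(V_1,\dots,V_n)$, so $dV_0\wedge\dots\wedge dV_n\equiv0$. Let $I$ be a minimal set with $dV_0\wedge\bigwedge_{i\in I}dV_i\equiv0$. It is nonempty because $dV_0\neq0$.

Suppose $I=\{i\}$. Then $V_0=h\circ V_i$ with $h'$ nowhere zero. At a point where $dV_1,\dots,dV_n$ are independent, we can raise $V_i$ and keep the other utilities fixed. The Pareto principle gives $h'>0$, so $\theta_0=\theta_i$.

Suppose $|I|\geq2$. The point $(\theta_0,\bt_I)$ is a regular point of the projection of a submanifold of $Z_I$. It therefore lies on the graph of an analytic map $A$, defined on a connected neighborhood of $\bt_I$, whose graph is contained in $Z_I$. By the minimality of $I$, $A$ is a compromise map for $|I|$ individuals. The class is $|I|$-diverse, so Lemmas \ref{l:nondeg}--\ref{l:exttheta} apply with $|I|$ in place of $n$.

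Take a generic point of the domain of $A$, and let $\tilde A$ be given by Lemma \ref{l:nondeg}. Apply Lemma \ref{l:local} to $\tilde A$, and let $E$ be the span of the resulting functions $L^i_\theta$ modulo constants. Then $\dim E\leq k+|I|$, and $E$ extends to $X$ by Lemma \ref{l:extx}. Each $L^i_\theta$ is a nonzero element of $\mathcal K(\theta)$. Lemma \ref{l:exttheta} now gives a linear representation with at most $k+|I|\leq k+n$ features. If the class is not generically dictatorial, this case occurs at some remaining profile, which proves the first assertion.

For (ii), fix a representation $L=T\cdot\Psi$ with at most $k+n$ features, and consider the case $|I|\geq2$ again. By Lemmas \ref{l:exttheta} and \ref{l:unique}, $L^i_\theta$ is proportional to $L_\theta$ modulo constants for generic $\theta$. By \eqref{e:loclin}, the vectors $T(\theta_0)$ and $T(\theta_i)$, $i\in I$, are linearly dependent on a nonempty open subset of the graph of $\tilde A$. By analyticity they are dependent on its whole graph. They are thus dependent at generic points of the graph of $A$, and by continuity at all of its points.

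At our profile, $T(\theta_1),\dots,T(\theta_n)$ are independent, so $T(\theta_0)=\sum_i\beta_iT(\theta_i)$. Raising one utility while fixing the others shows that each $\beta_i\geq0$. This gives \eqref{e:util}, which also holds in the dictatorial case. Conversely, \eqref{e:util} implies the Pareto principle.\qed

\subsection*{Proof of Theorem \ref{t:rule}}
Given a strongly Paretian rule, let $\mathcal R(\theta,\theta')$ be its value at $(\theta,\theta',\dots,\theta')$. This type is strongly Paretian for the pair $(\theta,\theta')$, and $\mathcal R(\theta,\theta)=\theta$. For a generic pair, $dV_\theta$ and $dV_{\theta'}$ are independent somewhere. Each of the two types is then indifferent between some two policies that the other ranks strictly. Hence
\begin{equation}\label{e:nodict}
\mathcal R(\theta,\theta')\notin\{\theta,\theta'\}\quad\text{for generic }(\theta,\theta').
\end{equation}
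Theorem \ref{t:main} for two individuals gives (i).

Suppose the rule is continuous and the representation has $k+2$ nonredundant features. By Lemma \ref{l:basic}(c), there are local coordinates $z$ on $\Theta$ and a basis of $\R^{k+2}$ in which $T$ is proportional to $(1,z,\psi(z))$. The function $\psi$ is not affine, because $T(\Theta)$ spans $\R^{k+2}$. So there are a convex open set $G$ and an open cone of directions $v$ such that the second derivative of $\psi$ in direction $v$ is nonzero throughout $G$. Over a line with such a direction, no three points of the graph of $\psi|_G$ are collinear.

Consider the pairs of types near a given point of $G$ whose difference lies in the cone. They form a nonempty open set, and $\mathcal R$ maps them into $G$ by continuity. By Theorem \ref{t:main}(ii), for almost every such pair the point of the graph over $\mathcal R(\theta,\theta')$ is collinear with those over $\theta$ and $\theta'$. So $\mathcal R(\theta,\theta')\in\{\theta,\theta'\}$, contrary to \eqref{e:nodict}. The class is therefore flat.

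Conversely, suppose the class is flat. The map $\hat T=T/|T|$ is a continuous injection of $\Theta$ into the $k$-sphere. By invariance of domain, it is a homeomorphism onto an open set. Let $\delta(\theta)$ be the minimum of $1$ and the distance from $\hat T(\theta)$ to the complement of that set in the sphere. Put
\[
t=\hat T(\theta_1)+\frac{\delta(\theta_1)}{4n}\sum_{i\geq2}\hat T(\theta_i).
\]
Then $t/|t|$ is within $\delta(\theta_1)/2$ of $\hat T(\theta_1)$, so $\theta_0=\hat T^{-1}(t/|t|)$ is well defined and continuous in $\bt$. Since $L_{\theta_0}$ is a strictly positive combination of the $L_{\theta_i}$, this rule is strongly Paretian.\qed

\subsection*{Proof of Theorem \ref{t:robust}}
Write $L_\theta=h_\theta\circ V_\theta$ with $h_\theta$ analytic on $\R$ and $h'_\theta>0$. For each $c$, the functions $L_\theta(x+c\one)=h_\theta(V_\theta(x)+c)$ form another linear representation with the same number of features. By Theorem \ref{t:main}(i), $h_\theta(\cdot+c)$ is an affine transformation of $h_\theta$. Hence $-h_\theta''/h_\theta'$ is a constant $\kappa(\theta)$, which is continuous in $\theta$, and $h_\theta$ is a positive affine transformation of $\phi_{\kappa(\theta)}$.

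Restricting the features to a line $x+\R\one$ shows that the functions $\phi_{\kappa(\theta)}$ span a finite-dimensional space. So $\kappa(\theta)$ takes finitely many values, and it is constant because $\Theta$ is connected.

Eq.~\eqref{e:util} now reads $\phi_\kappa(V_0)=\sum_i\mu_i\phi_\kappa(V_i)+\gamma$ with $\mu\geq0$. Each $V_\theta$ is Lipschitz, being monotone and translation invariant. Letting $x\to c\one$ gives $\phi_\kappa(c)=(\sum_i\mu_i)\phi_\kappa(c)+\gamma$ for all $c$. Thus $\sum_i\mu_i=1$ and $\gamma=0$.

In the homogeneous case, $L_\theta(2x)$ is also a linear representation. By Theorem \ref{t:main}(i), $\phi_\kappa(2t)$ is an affine function of $\phi_\kappa(t)$, which forces $\kappa=0$.\qed

\subsection*{Proof of Corollary \ref{c:mult}}
Here $k+1=|S|$. A class of the stated form is flat, with features $\phi_\kappa(x_s)$, so Theorem \ref{t:rule} gives a rule. Conversely, suppose a continuous strongly Paretian rule exists. By Theorems \ref{t:rule} and \ref{t:robust}, the functions $\phi_\kappa\circ V_p$ and the constants span a space of dimension $|S|+1$. A finite-dimensional space of functions is closed under pointwise limits, so this space contains each $\phi_\kappa(x_s)$. These functions and $1$ form a basis. Hence $\phi_\kappa(V_p(x))=\sum_sq_s(p)\phi_\kappa(x_s)+\gamma(p)$. Monotonicity gives $q(p)\geq0$, and letting $x\to c\one$ gives $\sum_sq_s(p)=1$ and $\gamma(p)=0$.\qed

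\subsection*{Proof of Proposition \ref{p:entropy}}
\textit{Part (i).} The nonconstant acts form a connected set, since $|S|\geq3$. By translation invariance, $dV_\theta\neq0$ wherever it exists, and indifference sets are connected. It remains to check analyticity, diversity, and identification.

For nonconstant $y$, let $\sigma(y)=\min\{\E_q[y]:R(p\|q)\leq\eta\}$ and $G(\tau)=\prod_s(y_s-\tau)^{p_s}$. We claim that
\begin{equation}\label{e:dual}
\sigma(y)=\max_{\tau\leq\min y}\{\tau+e^{-\eta}G(\tau)\}.
\end{equation}
The inequality between arithmetic and geometric means gives $\E_q[y-\tau]\geq e^{-R(p\|q)}G(\tau)$, so the left side is at least the right. The maximand has a strictly negative second derivative. Its first derivative tends to $1-e^{-\eta}>0$ as $\tau\to-\infty$ and to $-\infty$ as $\tau\to\min y$. At the interior maximizer, $q_s=e^{-\eta}G(\tau)p_s/(y_s-\tau)$ is a probability vector with $R(p\|q)=\eta$, and it attains equality. This proves \eqref{e:dual}. By the implicit function theorem, $\sigma$ is analytic in $(p,\eta,y)$, and its gradient in $y$ is $q$. The criterion \eqref{e:ent} is therefore analytic.

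At a fixed $x$, the local belief is proportional to $q_se^{-x_s/\lambda}$, which is a diffeomorphic function of $q$. For diversity, it suffices to show that $p\mapsto q$ is an immersion. We have $p_s=q_s(1+b(y_s-\E_q[y]))$ for some $b>0$. A variation $\dot p$ with $\dot q=0$ is thus a multiple of $p-q$. It also satisfies $\sum_s\dot p_s\log(p_s/q_s)=0$, since $R(p\|q)=\eta$. As $\sum_s(p_s-q_s)\log(p_s/q_s)>0$, we get $\dot p=0$.

Two translation-invariant criteria with the same preference are equal. The limit of $V(tx)/t$ as $t\downarrow0$ is $\min_{q\in Q}\E_q[x]$, which determines the ball $Q$. Let $[r_-,r_+]$ be the range of $q_s$ over $Q$. The relative entropy of $(p_s,1-p_s)$ with respect to $(r,1-r)$ equals $\eta$ at both endpoints. This determines $p_s$, through a linear equation, and then $\eta$. Given $Q$, the criterion is strictly increasing in $\lambda$ at nonconstant acts, which determines $\lambda$. For multiplier criteria the same checks apply with $Q=\{p\}$ and $q=p$.

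\smallskip\textit{Part (ii).} By Theorems \ref{t:main}--\ref{t:robust}, it suffices to show that for every $\kappa$ the functions $\phi_\kappa\circ V_\theta$ span an infinite-dimensional space.

For a multiplier criterion with $\lambda<\infty$, consider the act that pays $t$ in state $s$ and $0$ elsewhere. Its value is $-\lambda\log(1-p_s+p_se^{-t/\lambda})$. As $t\to\infty$, applying $\phi_\kappa$ gives $c_0+c_1e^{-t/\lambda}(1+o(1))$ with $c_1\neq0$. For distinct values of $\lambda$, these functions of $t$ are linearly independent.

For entropy balls, fix $\varepsilon\in(0,\lambda)$, and consider the acts with $\phi_{1/\lambda}(x)=\varepsilon y$, where $y=(0,t,1,\dots,1)$ and $t\in(e^{-\eta},1)$. Fix $p_2=a\in(0,1)$ and let $p_1\to0$. Since $(-\tau)^{p_1}\leq(1-\tau)^{p_1}$, eq.~\eqref{e:dual} gives
\[
\sigma(y)\leq\max_{\tau\leq0}\{\tau+e^{-\eta}(t-\tau)^a(1-\tau)^{1-a}\}=e^{-\eta}t^a.
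\]
The equality holds because the maximand is concave and its derivative at $0$ is at least $1-e^{-\eta}/t>0$. Evaluating \eqref{e:dual} at a fixed $\tau<0$ and then letting $\tau\uparrow0$ gives the matching lower limit. So $\sigma(y)\to e^{-\eta}t^a$.

If the $\phi_\kappa\circ V_\theta$ spanned a finite-dimensional space, so would their pointwise limits $t\mapsto g(t^a)$, $a\in(0,1)$, where $g(z)=\phi_\kappa(\phi_{1/\lambda}^{-1}(\varepsilon e^{-\eta}z))$. The function $g$ is analytic near $[0,1]$, with $g(0)=0$ and $g'(0)>0$. Any linear relation among these limits extends by analyticity to all $t\in(0,1)$. But $g(t^a)\sim g'(0)t^a$ as $t\downarrow0$, so they are linearly independent.\qed

\end{document}
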